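# Optimal subspace methods for weakly-quasi-convex and convex problems with decaying Hessian eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-dimensional smooth minimization when the $j$-th largest Hessian eigenvalue is at most $L_j$ almost everywhere. The eigenvectors may vary, and the Hessian need not be continuous. We count iterations, each consisting of one gradient evaluation and an exact subspace minimization.

For every sequence $(L_j)$, we determine the optimal number of iterations up to absolute constants, for convex functions and for their sums with $\frac\mu2\|x\|^2$. Sequential Subspace Optimization with all gradients stored attains it without any parameters. Two sharp thresholds follow. In the convex case, the worst-case error can be made $o(N^{-2})$ exactly when $\inf_j j^2L_j=0$. For $\mu>0$, uniform superlinear convergence is possible exactly when $\inf_jL_j^{1/j}=0$.

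We also treat $\alpha$-weakly-quasi-convex functions with Hessian at least $-\rho I$, where $0<\rho\le\inf_jL_j$. For initial distance $R$ and accuracy $\varepsilon\le c\rho R^2$, a randomized subspace method needs $O(\alpha^{-1}R\sqrt{\min_jj^2L_j/\varepsilon})$ iterations, and we prove a matching lower bound. All lower bounds hold for deterministic methods and for randomized methods that stay in the span of their gradients.

## Introduction

Weak quasi-convexity [2] is a relaxation of convexity that still permits acceleration. Guminov, Gasnikov and Kuruzov [1] proved that the Sequential Subspace Optimization method (SESOP) of Narkiss and Zibulevsky [3] has error $O(LR^2/(\alpha^2N^2))$ on $L$-smooth $\alpha$-weakly-quasi-convex functions. Hinder, Sidford and Sohoni [4] showed that this rate is optimal.

The experiments in [1] suggest that $L$ does not tell the whole story. On a non-quadratic objective, SESOP needed far fewer iterations than Nesterov's method. The authors attributed this in part to the Hessian spectrum, by analogy with conjugate gradients (CG). For a convex quadratic with eigenvalues $L_1\ge L_2\ge\dots$, CG needs only $O(k+R\sqrt{L_k/\varepsilon})$ iterations for every $k$, because each large eigenvalue costs one step (see [6]). If $\frac\mu2\|x\|^2$ is added, CG converges superlinearly as soon as $L_k\to0$ [7].

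The closest results for non-quadratic functions require extra structure. Kelner et al. [8] assume a fixed orthogonal decomposition of the objective. Liu et al. [9] and Doikov, Stich and Jaggi [10] exploit eigenvalue decay under regularity assumptions on the Hessian. Kuruzov, Dorofeev and Gasnikov [11] prove fast local convergence of subspace methods when the Hessian is Lipschitz and equals a multiple of the identity plus a low-rank matrix at the minimizer.

Here the spectral assumption is only that $\lambda_j(\n^2 f)\le L_j$ almost everywhere, where $\n^2 f$ denotes the Hessian. Up to absolute constants, and for the methods defined in the Preliminaries, the optimal numbers of iterations are as follows.

1. For convex functions and accuracy $\varepsilon$ (Theorems 1 and 4):
$$\min_k\ k\left(1+R\sqrt{L_k/\varepsilon}\right).$$
2. For such a function plus $\frac\mu2\|x\|^2$, and relative accuracy $\varepsilon\le c$ (Theorems 2 and 5):
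$$\min_k\ k\left(1+\frac{\ln(1/\varepsilon)}{\ln(1+\sqrt{\mu/L_k})}\right).$$
3. For $\alpha$-weakly-quasi-convex functions with $\nabla^2f\succeq-\rho I$, where $0<\rho\le\inf_jL_j$ and $\varepsilon\le c\rho R^2$, with success probability $1/2$ (Theorems 3 and 6):
$$\frac R\alpha\sqrt{\frac{\min_kk^2L_k}{\varepsilon}}.$$

Outside the quadratic case, large eigenvalues therefore cost a factor rather than an additive term. The upper bounds for a given $k$ contain neither the dimension nor $L_1,\dots,L_{k-1}$, even logarithmically. The first two are attained by one parameter-free method.

The upper bounds rest on a sparse approximation property of approximate subdifferentials (Lemma 1). The lower bounds rest on a smoothing of the maximum whose Hessian eigenvalues are $O(j^{-2})$, with no logarithmic loss (Lemma 2).

## Preliminaries

We minimize a function $f:\mathbb R^d\to\mathbb R$ with Lipschitz gradient and a minimizer $x^*$, where $\|x_0-x^*\|\le R$. Write $f^*=f(x^*)$, $g_i=\nabla f(x_i)$ and $\varepsilon_i=f(x_i)-f^*$. Let $V_m=\operatorname{Lin}\{e_1,\dots,e_m\}$, with $V_0=\{0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

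We call a method *admissible* if it is of one of two types.

- A *span method* chooses $x_{i+1}\in x_0+\operatorname{Lin}\{g_0,\dots,g_i\}$ by any rule. The rule may be random and may use full knowledge of $f$.
- A *deterministic method* may choose any point $x_{i+1}$. The choice depends only on the previous points and gradients and on the restriction of $f$ to their linear span.

The second type includes all deterministic first-order methods. Computation inside the known subspace is not counted, in the spirit of [1]. Worst cases are taken over all dimensions.

## 1 Conditions

**Definition 1.** For $\alpha\in(0,1]$, the function $f$ is *$\alpha$-weakly-quasi-convex* ($\alpha$-WQC) with respect to $x^*$ if $\langle\nabla f(x),x-x^*\rangle\ge\alpha(f(x)-f^*)$ for every $x$.

By Rademacher's theorem, the Hessian exists almost everywhere. We list its eigenvalues in nonincreasing order and set $\lambda_j=0$ for $j>d$.

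**Definition 2.** Let $L_1\ge L_2\ge\dots>0$. A function with Lipschitz gradient *has profile* $(L_j)$ if $\lambda_j(\nabla^2f(x))\le L_j$ for all $j$ and almost all $x$.

### 1.1 Relationship with other conditions

For convex functions, a constant profile is ordinary smoothness. A fixed matrix bound $\nabla^2f\preceq A$ implies a profile, but it also fixes the directions of large curvature. Definition 2 does not, and averaging Hessians from different points can destroy their eigenvalue decay.

What survives is a property of the approximate subdifferential
$$\partial_\Delta h(y)=\{a:\ h(x)\ge h(y)+\langle a,x-y\rangle-\Delta\ \text{ for all }x\}.$$

**Lemma 1.** *Let $h$ be convex with Lipschitz gradient and $\lambda_k(\nabla^2h)\le\ell$ almost everywhere. Let $a_1,\dots,a_m\in\partial_\Delta h(y)$.*

*(i) Every convex combination of the $a_i$ lies within $2\sqrt{\ell\Delta}$ of a convex combination of at most $2k$ of them.*

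*(ii) If $m=4k$ and the $a_i$ are nonzero and orthogonal, some convex combination $\bar a$ satisfies $\|\bar a\|^2\le8\ell\Delta$. Moreover, $\min_i\|a_i\|^2\le32k\ell\Delta$.*

**Proof.** Assume $y=0$ and $h(0)=0$, so that the conjugate satisfies $h^*(a_i)\le\Delta$. For $\eta>0$ put $\psi=(h+\frac\eta2\|\cdot\|^2)^*$. Then $0\le\psi\le\Delta$ on $P=\operatorname{conv}\{a_i\}$.

The gradient of $\psi$ is the inverse of the bi-Lipschitz map $\nabla h+\eta I$. Hence, almost everywhere, $\nabla^2\psi$ has at most $k-1$ eigenvalues below $1/(\ell+\eta)$. Its trace on any $2k$-dimensional subspace is therefore at least $(k+1)/(\ell+\eta)$. This bound is linear in the Hessian, so it holds everywhere for any mollification $\tilde\psi$ of $\psi$.

Given $\bar a\in P$, let $a$ maximize
$$\tilde\psi(a)-\frac{\|a-\bar a\|^2}{4(\ell+\eta)}$$
over $P$. If $a$ were in the relative interior of a face of dimension at least $2k$, second-order optimality would bound such a trace by $k/(\ell+\eta)$. This is impossible. By Carathéodory's theorem, $a$ is thus a convex combination of at most $2k$ of the $a_i$. Also
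$$\|a-\bar a\|^2\le4(\ell+\eta)\big(\tilde\psi(a)-\tilde\psi(\bar a)\big).$$
Let the mollification radius and then $\eta$ tend to zero. Compactness gives (i).

For (ii), take $\bar a=\gamma\sum_ia_i/\|a_i\|$, where $1/\gamma=\sum_i1/\|a_i\|$. Its squared distance from the span of any $2k$ of the vectors is $2k\gamma^2$. So $\|\bar a\|^2=4k\gamma^2\le8\ell\Delta$. Finally, $\min_i\|a_i\|\le4k\gamma$. ∎

## 2 Subspace optimization

We consider SESOP with all gradients stored, also called the greedy first-order method [12].

> **Algorithm 1.** SESOP$(f,x_0,N)$
>
> For $i=0,\dots,N-1$, choose $x_{i+1}\in\arg\min\{f(x):x\in x_0+\operatorname{Lin}\{g_0,\dots,g_i\}\}$.
>
> Return $x_N$.

We assume that the minima are attained. If they are not, apply the method to $f+\frac\sigma2\|x-x_0\|^2$ with arbitrarily small $\sigma>0$.

The errors $\varepsilon_i$ do not increase, and
$$g_i\perp g_j\quad(j<i),\qquad g_i\perp x_j-x_s\quad(j,s\le i).$$
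For convex $f$ and $i\ge s$, it follows that
$$\langle g_i,x_s-x^*\rangle\ge\varepsilon_i,\qquad g_i\in\partial_{\varepsilon_s-\varepsilon_i}f(x_s).\tag{1}$$

We combine the orthogonality argument of [1, 3] with Lemma 1. A block of $4k$ iterations then acts like one step on an $O(L_k)$-smooth function.

**Theorem 1.** *Let $f$ be convex with profile $(L_j)$. For all integers $s\ge0$ and $k,B\ge1$, Algorithm 1 satisfies*
$$\varepsilon_{s+4kB}\le\frac{128L_k\|x_s-x^*\|^2}{B^2}.$$

**Proof.** Put $r=\|x_s-x^*\|$, $A=8L_kr^2$ and $E_b=\varepsilon_{s+4kb}$. We may assume $E_B>0$.

We first show that $E_1\le A$. For $s\le i<s+4k$, let $\gamma_i=\langle g_i,x_s-x^*\rangle\ge E_1$. Convexity gives $g_i\in\partial_{\gamma_i}f(x^*)$, and $0\in\partial_0f(x^*)$. Therefore $a_i=E_1g_i/\gamma_i$ belongs to $\partial_{E_1}f(x^*)$. The vector $\bar a$ from Lemma 1(ii) satisfies
$$E_1^2=\langle\bar a,x_s-x^*\rangle^2\le8L_kE_1r^2,$$
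as required.

Next, apply (1) and Lemma 1(ii) to the block starting at iteration $s+4kb$. Some convex combination $\bar g_b$ of its gradients satisfies
$$\|\bar g_b\|^2\le8L_k(E_b-E_{b+1}),\qquad\langle\bar g_b,x_s-x^*\rangle\ge E_{b+1}.$$
The vectors $\bar g_b$ are orthogonal, so Bessel's inequality gives
$$\sum_{b=1}^{B-1}\frac{E_{b+1}^2}{E_b-E_{b+1}}\le A.\tag{2}$$

Let $v=\sqrt{A/E_B}\ge1$. At most $2\log_2v\le2v-1$ indices in (2) have $E_{b+1}<E_b/2$. Each of the other $B'$ indices satisfies
$$\frac{E_b-E_{b+1}}{E_{b+1}^2}\le2\left(\frac1{E_{b+1}}-\frac1{E_b}\right).$$
By (2) and the Cauchy–Schwarz inequality, $B'^2\le2v^2$. Thus $B\le4v$, which is the claim. ∎

Under strong convexity, Theorem 1 yields a linear rate. A volume argument gives the stronger contraction available when $L_k\ll\mu$. Put
$$\theta_k=\frac1k\ln\left(1+\sqrt{\mu/L_k}\right).$$

**Theorem 2.** *Let $f=h+\frac\mu2\|\cdot\|^2$, where $\mu>0$ and $h$ is convex with profile $(L_j)$. For every $k$ and $N\ge8k$, Algorithm 1 satisfies*
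$$\varepsilon_N\le4e^{-c\theta_kN}\varepsilon_0.$$

**Proof.** Rescale so that $\mu=1$, and write $\ell=L_k$. Since $\|x_s-x^*\|^2\le2\varepsilon_s$, Theorem 1 shows that every $4k\lceil32\sqrt{1+\ell}\rceil$ iterations reduce the error by a factor of four. If $\ell\ge34^{-8}$, this number is at most $C/\theta_k$, and we are done.

For smaller $\ell$ we prove that
$$\varepsilon_{s+8k}\le34\,\ell^{1/4}\varepsilon_s.\tag{3}$$
This suffices, because then $34\ell^{1/4}\le\ell^{1/8}\le e^{-k\theta_k/8}$.

Replacing $f(x)$ by $f(\sigma x)/\sigma^2$, assume $\varepsilon_s=1$. Let $q=\varepsilon_{s+8k}>0$ and $m=4k$. By (1) and Lemma 1(ii), fewer than $4k$ indices $i\in[s,s+8k)$ have $\|g_i\|^2>64k$. Select $m+1$ of the other indices, and consider the simplex with vertices
$$b_i=\nabla h(x_i)+x_s=g_i-(x_i-x_s).$$
Strong convexity gives $\|x_i-x_s\|^2\le2$, so its diameter is at most $17\sqrt k$.

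For $i<j$ we have $\langle b_i,g_j\rangle=0$ and $\langle b_j,g_j\rangle=\|g_j\|^2$. Thus $b_j$ has distance at least $\|g_j\|$ from the affine hull of the earlier vertices. By (1) and Bessel's inequality, $\sum_j\|g_j\|^{-2}\le2/q^2$. By the arithmetic–geometric mean inequality, the $m$-dimensional volume $W$ of the simplex satisfies
$$m!\,W\ge(q\sqrt{2k})^m.$$

On the other hand, $\nabla h(x_i)\in\partial_1h(x_s)$, because
$$h(x_s)-h(x_i)-\langle\nabla h(x_i),x_s-x_i\rangle=\varepsilon_s-\varepsilon_i-\tfrac12\|x_s-x_i\|^2\le1.$$
By Lemma 1(i), every point of the simplex is within $2\sqrt\ell$ of a face of dimension less than $2k$. Passing to the smallest face containing the nearest point, we may take the displacement orthogonal to that face.

There are at most $2^m$ such faces. A $j$-dimensional face has volume at most $(17\sqrt k)^j/j!$. The unit ball of dimension $r=m-j>2k$ has volume at most $(2\pi e/r)^{r/2}\le(3/\sqrt k)^r$. Using $m!/j!\le m^r$, we obtain
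$$m!\,W\le2^m\max_{j<2k}(17\sqrt k)^j(24\sqrt{k\ell})^{m-j}\le(48\sqrt k\,\ell^{1/4})^m.$$
Comparing the two volume bounds proves (3). ∎

## 3 Weakly-quasi-convex problems

Suppose that $\nabla^2f\succeq-\ell I$ and $\lambda_k(\nabla^2f)\le\ell$ almost everywhere. Then
$$F_y(z)=f(z)+\ell\|z-y\|^2$$
is $\ell$-strongly convex, and $\lambda_k(\nabla^2F_y)\le3\ell$. By Theorem 1, $444k$ iterations of SESOP reduce the distance to its minimizer by a factor of four.

We use this routine in an outer loop built from three known ideas:

- the Moreau envelope, applied to WQC functions by Martínez-Rubio [13];
- random interpolation, as in continuized acceleration [5, 14];
- removal of bias by random truncation [15], applied to proximal points in [16].

All subspace problems in the resulting method are strongly convex.

> **Algorithm 2.** Input: $f,x_0,\alpha,k,\ell,B$.
>
> Set $u_0=v_0=x_0$. For $b=0,\dots,B-1$:
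> 1. Put $a_b=\alpha(b+2)/(50\ell)$ and $c_b=\alpha b/2$.
> 2. Draw $\xi\in[0,1]$ with density $c_b\xi^{c_b-1}$, taking $\xi=0$ when $b=0$. Set $y=v_b+\xi(u_b-v_b)$.
> 3. Independently draw $J\ge1$ with $\mathbb P(J\ge j)=2^{1-j}$.
> 4. Set $z_0=y$ and $z_j=\mathrm{SESOP}(F_y,z_{j-1},444k)$ for $j=1,\dots,J$.
> 5. Set $\tilde g=2\ell\sum_{j=1}^J2^{j-1}(z_{j-1}-z_j)$, $\ u_{b+1}=z_1$ and $v_{b+1}=v_b-a_b\tilde g$.
>
> Return $u_B$.

**Theorem 3.** *Let $f$ be $\alpha$-WQC, with $\nabla^2f\succeq-\ell I$ and $\lambda_k(\nabla^2f)\le\ell$ almost everywhere, where $\ell>0$. Algorithm 2 is a span method, performs $O(kB)$ iterations in expectation, and satisfies*
$$\mathbb Ef(u_B)-f^*\le\frac{50\ell R^2}{\alpha^2(B+1)^2}.$$

**Proof.** The span property is immediate, and the iteration count follows from $\mathbb EJ=2$.

Let $z$ minimize $F_y$. Put $r=\|y-z\|$ and $\hat f(y)=F_y(z)-f^*$. The envelope $\hat f$ is continuously differentiable, with gradient $g=2\ell(y-z)=\nabla f(z)$. Hence
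$$\langle g,y-x^*\rangle\ge\alpha(f(z)-f^*)+2\ell r^2\ge\alpha\hat f(y).$$

Since $\|z_j-z\|\le4^{-j}r$, we have $\mathbb E[\tilde g\mid y]=g$ and $\|\tilde g\|\le\frac52\|g\|$. Theorem 1 also gives $F_y(z_1)-F_y(z)\le\ell r^2/32$. As $\|z_1-y\|\ge3r/4$,
$$f(z_1)-f^*\le\hat f(y)-\frac{\ell r^2}2=\hat f(y)-\frac{\|g\|^2}{8\ell}.$$

Write $E_b=f(u_b)-f^*$ and condition on $u_b,v_b$. Integration by parts in $\xi$ gives
$$\mathbb E\langle g,y-v_b\rangle=c_b\big(\hat f(u_b)-\mathbb E\hat f(y)\big)\le c_b\big(E_b-\mathbb E\hat f(y)\big).$$
Expanding $\|v_{b+1}-x^*\|^2$ and using these estimates, we get
$$\mathbb E\left[\tfrac12\|v_{b+1}-x^*\|^2+25\ell a_b^2E_{b+1}\right]\le\tfrac12\|v_b-x^*\|^2+a_bc_bE_b+a_b(25\ell a_b-\alpha-c_b)\mathbb E\hat f(y).$$
The last term vanishes. Moreover, $c_0=0$ and $a_{b+1}c_{b+1}\le25\ell a_b^2$. Telescoping yields $25\ell a_{B-1}^2\mathbb EE_B\le R^2/2$. ∎

By Markov's inequality, applied to the error and to the running time, a fixed budget of $O\big(k(1+\alpha^{-1}R\sqrt{\ell/\varepsilon})\big)$ iterations gives accuracy $\varepsilon$ with probability at least $1/2$. Taking $\ell=L_k\ge\rho$ proves the third upper bound in the Introduction.

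## 4 Lower bounds

We take $x_0=0$. As in [17, 18], the hard functions are smoothed maxima that reveal coordinates one at a time. The difficulty is to bound every Hessian eigenvalue, including at points where many pieces of the maximum are tied.

### 4.1 A smoothing of the maximum

For $p\in\mathbb R^M$, write $t_j=t_j(p)=\sum_{i\ge j}p_i$. Let $\Sigma_M$ be the probability simplex. The *truncation* $T_sp$ moves all mass beyond coordinate $s$ to coordinate $s$.

We say that $\phi$ *has curvature* $Q$ at $p$ if $Q$ is a positive semidefinite quadratic form and $\phi-\frac12Q$ is convex in a relative neighbourhood of $p$.

**Lemma 2.** *For every $M$, there is a continuous strongly convex function $\phi=\phi_M$ on $\{p\ge0:t_1\le1\}$ with the following properties.*

*(a) $\phi\ge\phi(0)=0$, and $\phi(p+me_s)\le\phi(p)+sm$ for $m\ge0$.*

*(b) $\phi(T_sp)\le\phi(p)$.*

*(c) $\phi(e_s)\le\phi(p)+\sum_{j\le s}(1-t_j)$ for $p\in\Sigma_M$.*

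*(d) At each $p$, the function $\phi$ has a curvature $Q$ with this property: for every $K>0$, we have $Q(w)\ge K^2\|w\|^2$ on a subspace of $\mathbb R^{\operatorname{supp}p}$ of codimension at most $C_0Kt_1^{1/4}$. The constant $C_0$ is absolute.*

**Proof.** For an index set $I$, put
$$S_I(p)=\sum_{i<j;\ i,j\in I}\frac{p_ip_j}{p_i+p_j},$$
where $0/0=0$. Each summand is concave, nondecreasing, and at most $\min(p_i,p_j)$. For $\tau\in\{1,\frac12,\frac14,\dots\}$, define
$$\Phi_\tau(p)=\max_{0\le r\le s\le M}\Big\{8\sum_{j\le r}(t_j-2\tau)+8\sum_{j\le s}(t_j-\tau/4)-S_{(r,s]}(p)\Big\}.$$
These functions are convex, vanish at zero, and take values in $[0,16M]$. Set
$$70\,\phi(p)=\sum_j\big(t_j^2+2t_j+p_j^{3/2}\big)+\sum_\tau\sqrt\tau\,\Phi_\tau(p).\tag{4}$$
The series converges uniformly, since $\sum_\tau\sqrt\tau<3.5$. The term $\sum_jt_j^2$ gives strong convexity.

(a) Adding $me_s$ raises the first sum in (4) by at most $5.5sm$, and each $\Phi_\tau$ by at most $16sm$.

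(b) Truncation raises $p_s^{3/2}$ by at most $1.5t_{s+1}$ and removes the term $2t_{s+1}$. The maximum defining $\Phi_\tau(T_sp)$ is attained with both indices at most $s$. For such indices, truncation leaves the linear terms unchanged and does not decrease $S$.

(c) By (b), assume $p=T_sp$. Put $W=\sum_{j\le s}(1-t_j)=\sum_i(s-i)p_i$. Passing from $e_s$ to $p$ lowers the first sum in (4) by at most $5.5W$. Since $S_I(p)\le W$, it lowers each $\Phi_\tau$ by at most $17W$.

(d) Let $J_\tau=\{i:p_i>0,\ \tau/2<t_i\le\tau\}$. We claim that every maximizing interval $(r,s]$ in $\Phi_\tau(p)$ contains $J_\tau$.

If $r<s$, then $t_{r+1}\le2\tau$, since otherwise increasing $r$ would improve the value. So the interval has mass at most $2\tau$, and adding one index raises $S$ by at most $2\tau$. Now let $i\in J_\tau$.

- If $i\le r$, decreasing $r$ by one gains at least $8\tau$ in the linear terms.
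- If $i>s$, increasing $s$ by one gains more than $2\tau$ in the linear terms.

Both contradict maximality, which proves the claim.

By continuity, only intervals containing $J_\tau$ matter near $p$. So $\Phi_\tau+S_{J_\tau}$ is convex near $p$, and hence so is $70\phi-\psi$, where
$$\psi=\sum_{i\in\operatorname{supp}p}p_i^{3/2}-\sum_\tau\sqrt\tau\,S_{J_\tau}.$$
Here the index sets are frozen at $p$, and only finitely many are nonempty. The function $\psi$ is smooth near $p$, with positive definite Hessian on $\mathbb R^{\operatorname{supp}p}$. We can therefore take $Q=\nabla^2\psi(p)/140$.

Split each $J_\tau$ into classes according to $\sigma/2<p_i\le\sigma$, with $\sigma$ dyadic. A nonempty class has $\sigma\le\tau<2t_1$ and size $n\le2\tau/\sigma$. A pair in this class contributes
$$\sqrt\tau\,\frac{2p_i^2p_j^2}{(p_i+p_j)^3}\Big(\frac{w_i}{p_i}-\frac{w_j}{p_j}\Big)^2\ge\frac{\sigma\sqrt\tau}{64}\Big(\frac{w_i}{p_i}-\frac{w_j}{p_j}\Big)^2$$
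to the Hessian form of $\psi$. Under the single constraint $\sum w_i/p_i=0$, the class thus contributes at least $\frac{n\sqrt\tau}{64\sigma}\sum w_i^2$.

Given $K$, treat each class as follows.

- If $\sigma\le K^{-4}$, impose nothing. The terms $p_i^{3/2}$ contribute at least $\frac34K^2\sum w_i^2$.
- If $\sigma>K^{-4}$ and $n\sqrt\tau/\sigma\ge K^2$, impose the single constraint above.
- Otherwise, require $w=0$ on the class.

Classes of the second kind exist only if $2t_1K^4>1$. Their number is then at most $(1+\log_2(2t_1K^4))^2\le CKt_1^{1/4}$. The number of constraints of the third kind is at most
$$\sum_{\tau<2t_1}\sum_\sigma\min\Big\{\frac{2\tau}\sigma,\frac{K^2\sigma}{\sqrt\tau}\Big\}\le CK\sum_{\tau<2t_1}\tau^{1/4}\le CKt_1^{1/4}.$$
On the remaining subspace, $Q(w)\ge cK^2\|w\|^2$. Rescaling $K$ proves (d). ∎

To use this lemma, let $\Phi$ be continuous and strongly convex on a simplex, and let $y(x)$ be a map with bounded Lipschitz derivative. Put
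$$h(x)=\max_p\{\langle p,y(x)\rangle-\Phi(p)\}.$$
The maximizer $p(x)$ is unique and Lipschitz. Consequently, $\nabla h(x)=y'(x)^Tp(x)$ is Lipschitz.

**Lemma 3.** *(i) If $T_s$ does not increase $\Phi$, and $y_s(x)\ge y_j(x)$ for all $j>s$, then $p(x)\in V_s$.*

*(ii) Let $p(\cdot)$ be differentiable at $x$, and let $\Phi$ have curvature $Q$ at $p(x)$. For every $v$, the vector $w=p'(x)v$ has zero sum, is supported on $\operatorname{supp}p(x)$, and satisfies $\langle y'(x)v,w\rangle\ge Q(w)$.*

*(iii) Suppose in addition that $y$ is affine, with $y'=A^T$. If $Q(w)\ge\|Aw\|^2/\ell$ on a subspace of $\mathbb R^{\operatorname{supp}p(x)}$ of codimension less than $j$, then $\lambda_j(\nabla^2h(x))\le\ell$.*

**Proof.** In (i), $T_sp(x)$ is also a maximizer, so it equals $p(x)$.

In (ii), the coordinates of $p(x)$ sum to one. A vanishing coordinate is at its minimum, so its derivative is zero. Since $y(x)$ is a subgradient of $\Phi$ on the simplex at $p(x)$, nearby points satisfy
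$$\langle y(x')-y(x),p(x')-p(x)\rangle\ge Q(p(x')-p(x)).$$
Take $x'=x+\eta v$, divide by $\eta^2$, and let $\eta\to0$.

In (iii), the Hessian is $H=Ap'(x)$. On a subspace of codimension less than $j$, we have $\langle v,Hv\rangle\ge\|Hv\|^2/\ell$, and hence $\langle v,Hv\rangle\le\ell\|v\|^2$. Apply the Courant–Fischer theorem. ∎

We also need the standard resisting-oracle argument [17, 19].

**Lemma 4.** *Let $f=h+\frac\mu2\|\cdot\|^2$ on $\mathbb R^M$, with $\mu\ge0$. Suppose that $0=m_0\le\dots\le m_N$ and $\nabla f(V_{m_i})\subset V_{m_{i+1}}$ for $i<N$. Then every span method has $x_N\in V_{m_N}$.*

*For every deterministic method in dimension $M+N$, there is a matrix $U$ with $M$ orthonormal columns such that its run on $h(U^Tx)+\frac\mu2\|x\|^2$ has $U^Tx_N\in V_{m_N}$.*

**Proof.** The first claim follows by induction. For the second, once $x_i$ has been chosen, select columns $m_i+1,\dots,m_{i+1}$ orthogonal to the earlier columns and to $x_0,\dots,x_i$. All later columns will be orthogonal to the points and gradients seen so far. They affect neither these gradients nor the restriction of the objective to the span. Choose the remaining columns orthogonal to $x_0,\dots,x_N$. ∎

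This embedding preserves the profile, the initial distance and error, and each function class considered below. It is therefore enough to bound the error on $V_{m_N}$.

### 4.2 Convex problems

**Theorem 4.** *For every profile $(L_j)$, $R>0$, $N\ge1$ and admissible method, there is a convex function with this profile and $\|x_0-x^*\|\le R$, in dimension $O(N)$, such that*
$$\varepsilon_N\ge c\,\frac{R^2}{N^2}\min_{k\le N+1}k^2L_k.$$

**Proof.** Let $M=N+2$. For $x\in\mathbb R^{M-1}$, set
$$f(x)=\max_{p\in\Sigma_M}\Big\{-\sum_{i<M}p_ix_i-2Mp_M-\phi(p)\Big\}.$$
Lemmas 2(d) and 3(iii), with $K=j/(2C_0)$, give $\lambda_j(\nabla^2f)\le C/j^2$. Lemma 3(i) gives $\nabla f(V_m)\subset V_{m+1}$ for $m\le N$.

Taking $p=e_M$ shows that $f\ge-2M-\phi(e_M)$. By Lemma 2(c), equality holds at $x^*=3M\mathbf 1$. On $V_N$, taking $p=e_{M-1}$ gives $f\ge-M$.

The error on $V_N$ is therefore at least $M$, while $\|x^*\|^2\le9M^3$. Rescale the argument and the values to obtain the claim. ∎

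### 4.3 Strongly convex problems

We now join copies of $\phi$ at geometrically decreasing scales. The underlying maximum of quadratics follows the approach of Drori and Taylor [20]. Additional coupling terms prevent many scales from having large Hessian eigenvalues at the same point.

**Theorem 5.** *For every profile $(L_j)$, $\mu>0$, $N\ge1$ and admissible method, there is a convex function $h$ with this profile, in dimension $O(N)$, such that $f=h+\frac\mu2\|\cdot\|^2$ has $\varepsilon_0>0$ and*
$$\varepsilon_N\ge c\exp\Big(-CN\max_{k\le3N}\theta_k\Big)\varepsilon_0.$$

**Proof.** Assume $\mu=1$. We will choose an integer $1\le n\le N$ and a number $0<q\le2^{-9}$. Put $\beta=n-1+q$, so that $nq\le\beta\le n$.

*Construction.* Divide the coordinates into blocks $b=0,\dots,B$ of length $n$, where $B=\lceil N/n\rceil$. There are at most $3N$ coordinates. Let $b(i)$ be the block containing $i$.

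Give the simplex one additional, final vertex $e_\star$. Let $p_{[b]}$ be block $b$ of $p$, and let $m_b$ be its mass. Write $m_{\le b}=\sum_{a\le b}m_a$ and $m_{>b}=1-m_{\le b}$. Define
$$\varphi_b=\frac1n\phi_n(p_{[b]})+m_{>b}\in[0,1],$$
$$\Phi=\beta\sum_bq^{2b}(\varphi_b+4m_{>b})+\beta\sum_{a<b}2^{a-b}\big(q^b\varphi_b+q^am_{\le a}\big)^2.$$
The function $\Phi$ is nonnegative and strongly convex on the simplex.

Set $x_i^*=q^{b(i)}$, and let $x^*_{>i}$ retain only the coordinates after $i$. Define $Ae_i=x^*_{>i}-10\beta q^{b(i)}e_i$ and $Ae_\star=0$. The objective is
$$f(x)=\tfrac12\|x-x^*\|^2+\max_p\{\langle Ap,x\rangle-\Phi(p)\},$$
and $h=f-\frac12\|\cdot\|^2$.

*Revealing coordinates.* By Lemma 2(a,b), truncation does not increase any $\varphi_b$. If it raises $m_{\le a}$ by $\eta$, the squared terms with this $a$ increase by at most $4\beta q^{2a}\eta$ in total. The term $4\beta q^{2a}m_{>a}$ cancels this increase. Thus truncation does not increase $\Phi$.

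For $x\in V_m$, we have $\langle Ae_i,x\rangle=0$ for all $i>m$, including $\star$. Lemma 3(i) gives $p(x)\in V_{m+1}$. Since $Ae_i-x^*\in V_i$, it follows that $\nabla f(V_m)\subset V_{m+1}$.

*The error.* From $\varphi_b\ge1-m_{\le b}$, we obtain
$$\Phi(e_\star)-\Phi(p)\le7\beta\sum_bq^{2b}m_{\le b}\le8\beta\sum_bq^{2b}m_b.$$
Also $\|x^*_{>i}\|^2\le2\beta q^{2b(i)}$, so $\langle Ae_i,x^*\rangle\le-8\beta q^{2b(i)}$. Hence $p(x^*)=e_\star$, and $x^*$ minimizes $f$. Therefore
$$\varepsilon_0\le\tfrac12\|x^*\|^2+\Phi(e_\star)\le8n.$$
Every point of $V_N$ vanishes on the last block. Strong convexity gives
$$\varepsilon_N\ge\tfrac12nq^{2B}\ge\tfrac1{16}q^{2B}\varepsilon_0.\tag{5}$$

*Eigenvalues.* The diagonal block $b$ of $A$ has norm at most $11\beta q^b$. The block mapping $b$ to $b'>b$ has norm $nq^{b'}\le\beta q^{b'-1}$. Young's convolution inequality gives
$$\|Aw\|^2\le169\beta^2\sum_bq^{2b}\|w_{[b]}\|^2.\tag{6}$$

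Fix $p$, and put
$$\omega_b=1+\sum_{a<b}(2q)^{a-b}m_{\le a}.$$
The function $z^2-\gamma z$ is convex and nondecreasing for $z\ge\gamma/2$. Apply this to each square in $\Phi$, with the constant $\gamma=q^am_{\le a}(p)$. It follows that $\Phi-\beta\sum_bq^{2b}\omega_b\varphi_b$ is convex near $p$, where the $\omega_b$ are frozen at $p$. So $\Phi$ has curvature
$$\frac\beta n\sum_bq^{2b}\omega_bQ_b,$$
with $Q_b$ supplied by Lemma 2(d).

Let $\kappa_b=m_b/\omega_b\le1$ and $\zeta=(2q)^{1/8}\le1/2$. For $a<b$ we have $\kappa_a\kappa_b\le(2q)^{b-a}$. Among any $r+1$ blocks, two have indices differing by at least $r$. Hence the $(r+1)$-st largest value of $\kappa_b^{1/4}$ is at most $\zeta^r$.

Given $j$, put $r=\lfloor(j-1)/(2n)\rfloor$ and $X=j\zeta^{-r}/4$. Apply Lemma 2(d) in block $b$ with $K=X/(C_0\sqrt{\omega_b})$. This requires at most $\min\{n,X\kappa_b^{1/4}\}$ constraints. Their total number is at most $rn+2X\zeta^r<j$. By (6) and Lemma 3(iii), for an absolute constant $C_1$,
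$$\lambda_j(\nabla^2h)\le C_1\beta n\,\zeta^{2r}/j^2.\tag{7}$$

*Parameters.* Let $\theta=\max\{1/N,\max_{k\le3N}\theta_k\}$. For $j\le3N$,
$$L_j\ge(e^{\theta j}-1)^{-2}\ge(\theta j)^{-2}e^{-2\theta j}.$$
Since $j\le2n(r+1)$, inequality (7) gives the required profile provided that
$$\zeta\le e^{-2\theta n},\qquad C_1\beta n\theta^2e^{4\theta n}\le1.$$
Fix $0<c_1\le1/4$ with $eC_1c_1^2\le1$.

- If $\theta\le c_1$, take $n=\lfloor c_1/\theta\rfloor\le N$ and $q=2^{-9}$.
- If $\theta>c_1$, take $n=1$ and $\beta=q=e^{-C_2\theta}$, with a sufficiently large absolute constant $C_2$.

In both cases the conditions hold and $q^{2B}\ge e^{-C\theta N}$. Now use (5). ∎

### 4.4 Weakly-quasi-convex problems

As in [4], we lengthen the chain by a factor of order $1/\alpha$ using a non-convex potential that saturates away from the solution. Here this must be done while preserving the eigenvalue decay.

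**Theorem 6.** *Let $\alpha\in(0,1]$, $0<\rho\le\inf_jL_j$ and $0<\varepsilon\le c\rho R^2$. Put $\Lambda=\min_jj^2L_j$, and suppose that*
$$1\le N\le c\,\frac R\alpha\sqrt{\frac\Lambda\varepsilon}.$$
*For every admissible method, there is an $\alpha$-WQC function, in sufficiently high dimension, with profile $(L_j)$, $\nabla^2f\succeq-\rho I$ almost everywhere and $\|x_0-x^*\|\le R$, such that $\varepsilon_N>\varepsilon$.*

**Proof.** For $\alpha>1/9$, use Theorem 4. Otherwise let $B=\lfloor1/(9\alpha)\rfloor$. Take blocks $b=1,\dots,B$ of even length $n$, to be chosen later. Put $M=nB$, $\delta=1/(16n)$, $x^*=\mathbf 1$ and $u=x^*-x$.

*Construction.* Let $\nu(s)=s^2$ for $|s|\le1$, and $\nu(s)=2|s|-1$ otherwise. Write $\nu_i=\nu(u_i)$, and define
$$z_0=0,\qquad z_b=\frac{z_{b-1}}2+\frac1n\sum_{b(i)=b}\nu_i.$$
Fix nondecreasing $C^2$ functions $\chi$ and $\Upsilon$ such that:

- $\chi=0$ on $(-\infty,1/8]$ and $\chi=1$ on $[1/4,\infty)$;
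- $\Upsilon(z)=z$ for $z\le1/4$, $\Upsilon$ is constant for $z\ge1/2$, and $\Upsilon\le1/2$.

With $\phi=\phi_M$, set
$$y_i=\nu_i-\delta\sum_{l>i}\big(1-\chi(z_{b(l)})\big),$$
$$f(x)=\max_{p\in\Sigma_M}\{\langle p,y\rangle-\delta\phi(p)\}+\delta\phi(e_M)+\sum_b\Upsilon(z_b).$$
Below, $p$ is the maximizer. Note that
$$\langle p,y\rangle=\langle p,\nu\rangle-\delta\sum_l(1-t_l)\big(1-\chi(z_{b(l)})\big).$$
Comparison with $e_M$, together with Lemma 2(c), gives
$$\sum_b\Upsilon(z_b)\le f(x)\le\langle p,\nu\rangle+\sum_b\Big(\frac{\chi(z_b)}{16}+\Upsilon(z_b)\Big).\tag{8}$$
In particular, $f\ge0=f(x^*)$.

*Weak quasi-convexity.* Since $s\nu'(s)\ge\nu(s)$ and $\chi'\ge0$,
$$D:=\langle\nabla f(x),x-x^*\rangle\ge\langle p,\nu\rangle+\sum_b\Upsilon'(z_b)z_b.$$
If all $z_b\le1/8$, then (8) gives $f\le D$. Otherwise we claim that $D\ge1/8$. This is immediate if some $z_b$ lies in $[1/8,1/4]$.

If none does, let $b$ be the first block with $z_b>1/4$. Earlier blocks have $\chi=0$. All later blocks have $\chi=1$, because $z_{a+1}\ge z_a/2$ and the interval $[1/8,1/4]$ is avoided. Moreover, some coordinate $s$ in block $b$ has $\nu_s\ge3/16$. Comparing $p$ with $e_s$ and using Lemma 2(c), we get
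$$\langle p,\nu\rangle\ge\nu_s+\delta\Big(\phi(p)-\phi(e_s)+\sum_{l\le n(b-1)}(1-t_l)\Big)\ge\frac3{16}-\delta n=\frac18.$$
This proves the claim. By (8), $f\le D+B\le9BD$. Thus $f$ is $\alpha$-WQC.

*Revealing coordinates.* Let $m_i=i+\frac n2\lfloor2i/n\rfloor\le2i$, and take $x\in V_{m_i}$ with $m_i<M$. In the block containing $m_i+1$, and in every later block, at least half the coordinates have $u_j=1$. In these blocks $z_b\ge1/2$, so $\chi=1$ and $\chi'=\Upsilon'=0$.

Hence $y_j=1$ for all $j>m_i$. By Lemma 3(i), $\nabla f(x)\in V_{m_i+1}\subset V_{m_{i+1}}$. If $N\le M/4$, then $V_{m_N}\subset V_{M/2}$. On this subspace at least half the blocks have $z_b\ge1/2$, and (8) gives $f\ge B/8$.

*Eigenvalues.* For almost every $x$ and any $v$, write $w=p'(x)v$ and $\Theta=\langle y'(x)v,w\rangle\ge0$. Differentiating the gradient gives
$$\langle v,\nabla^2f(x)v\rangle=\Theta+\sum_ip_i\nu''(u_i)v_i^2+\langle v,Ev\rangle.\tag{9}$$
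Here $E$ is the Hessian of $\sum_b(\Upsilon+\gamma_b\chi)(z_b)$, with frozen coefficients $\gamma_b=\delta\sum_{b(l)=b}(1-t_l)\in[0,1/16]$. The recursion for $z_b$ implies
$$\sum_b\langle\nabla z_b,v\rangle^2\le\frac{16}n\|v\|^2,\qquad\nabla^2z_b\succeq0,\qquad\sum_b\nabla^2z_b\preceq\frac4nI.$$
Therefore $\|E\|\le C/n$. Since $w$ has zero sum, the first of these estimates also gives
$$\Theta\le\|v\|\big(2\|w\|+C\delta\|t(w)\|\big).$$

By (4) and Lemma 3(ii), $\Theta\ge\delta\|t(w)\|^2/35$. By Lemma 2(d), also $\Theta\ge\delta K^2\|w\|^2$ for $v$ in a subspace of codimension at most $C_0K$. On this subspace,
$$\Theta\le C\Big(\frac n{K^2}+\frac1n\Big)\|v\|^2.$$
Require in addition that $v_i=0$ whenever $p_i>1/K$. This adds fewer than $K$ constraints. The middle term in (9) is then at most $\frac2K\|v\|^2\le(\frac n{K^2}+\frac1n)\|v\|^2$. Taking $K=j/(C_0+2)$, we conclude that
$$-\frac Cn\le\lambda_j(\nabla^2f)\le C\Big(\frac n{j^2}+\frac1n\Big).$$

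*Scaling.* Replace $f(x)$ by $(16\varepsilon/B)f(\sqrt M\,x/R)$. The initial distance is now $R$, and the error after $N\le M/4$ iterations is at least $2\varepsilon$. For an absolute constant $C_3$,
$$-C_3\frac\varepsilon{R^2}\le\lambda_j\le C_3\frac\varepsilon{R^2}\Big(\frac{n^2}{j^2}+1\Big).$$
Suppose $\varepsilon\le\rho R^2/(8C_3)$, and choose the largest even $n$ with $2C_3n^2\varepsilon\le\Lambda R^2$. Then $n\ge2$ and $-\rho\le\lambda_j\le L_j$. Finally, $M=nB\ge c\alpha^{-1}R\sqrt{\Lambda/\varepsilon}$. ∎

## 5 Discussion

Theorems 1–6 give the three complexity formulas in the Introduction. They also show how far the analogy between SESOP and CG extends.

For convex functions, the optimal worst-case error is $o(N^{-2})$ if and only if $\inf_jj^2L_j=0$. Even the decay $L_j=L/j^2$ leaves the classical order $LR^2/N^2$ unchanged.

For $\mu>0$, call convergence uniformly superlinear if the $N$-th root of the worst-case relative error tends to zero. By Theorems 2 and 5, this is possible if and only if $\sup_k\theta_k=\infty$, that is, $\inf_kL_k^{1/k}=0$. Whenever it is possible, SESOP achieves it. For quadratics $L_k\to0$ is enough, whereas here even exponential decay is insufficient.

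For WQC functions under the assumptions of Theorem 6, the constant $L$ in the bounds of [1, 4] is replaced by $\Lambda=\min_kk^2L_k$. The ratio $L_1/\Lambda$ can be arbitrarily large.

These results have limits. The upper bounds do not count work inside the subspaces, and the absolute constants are not optimized. This cost model is most relevant for objectives $\varphi(Ax)+\frac\mu2\|x\|^2$, where an iteration needs only one product with $A$ and one with $A^T$. The hard functions have Lipschitz gradients but need not be twice continuously differentiable. The lower bounds do not cover randomized methods that leave the span of their gradients.

Two questions about the WQC case remain open: whether a deterministic method attains the bound of Theorem 3, and what the complexity is when the large eigenvalues may also be negative.

## References

1. S. Guminov, A. Gasnikov, I. Kuruzov. Accelerated methods for weakly-quasi-convex optimization problems. arXiv:1710.00797.
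2. M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *J. Mach. Learn. Res.*, 2018.
3. G. Narkiss, M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.
4. O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. arXiv:1906.11985.
5. J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. arXiv:2302.07851.
6. O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.
7. R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.*, 1980.
8. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137.
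9. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
10. N. Doikov, S. Stich, M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843.
11. I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.
12. Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.
13. D. Martínez-Rubio. Smooth quasar-convex optimization with constraints. arXiv:2510.01943.
14. M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. *NeurIPS*, 2021.
15. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
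16. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
17. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
18. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
19. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
20. Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.
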